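# Reachability-Preserving Translations from VR to HR Networks Can Require Nearly Linear Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iosif, Sangnier and Villani translate families of handshaking networks from vertex-replacement (VR) to hyperedge-replacement (HR) grammars. Their translation preserves the reachable vectors of process counts and, up to stuttering, the traces of such vectors. If each of the $n$ original processes takes a bounded number of steps, no node of the translated network needs more than $O(n)$ steps. We show that this *load* is nearly optimal among translations that leave the correctness property unchanged. For each $\varepsilon>0$, we give a VR family, with at most three steps per process, such that every HR family with the same reachable vectors has load $\Omega(n^{1-\varepsilon})$. The HR family may use any process types and arbitrarily large instances. If traces must be preserved, a single three-step family rules out load $o(n)$. For processes that take at most one step, the optimal worst-case load is $\Theta(\log n)$.

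## 1 Introduction

Datacenter networks are dense so that traffic is spread over many switches. Several parametric verification methods, on the other hand, expect sparse architectures described by hyperedge-replacement (HR) grammars [4]. Dense architectures, such as complete bipartite graphs, need the more expressive vertex-replacement (VR) grammars.

Iosif, Sangnier and Villani [15] connect the two settings. Building on a construction of Courcelle [6], they replace the dense connections of a VR network by trees of routers, and obtain an HR family with the same safety properties. Traffic then concentrates at the roots of these trees. Even if each of the $n$ processes acts only once, a router may act $\Theta(n)$ times.

We call the largest number of steps taken by one node the *load* of a run. It measures congestion, and it also matters for verification. The runs of load at most $k$ in an HR family can be analyzed exactly, using a context-free grammar of size $2^{O(k)}$ (Lemma 1). A translation of small load would make this analysis available for large dense networks.

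The density of a network does not by itself rule out such a translation. The properties considered in [15] observe only how many processes are in each state. A translation is therefore free to discard the architecture and produce the same counts in another way. For instance, if the processes of $K_{n,n}$ are identical and have a single handshake, a perfect matching gives the same observations with load one.

*Contribution.* We bound the load of all translations that preserve the reachable count vectors, or their traces. Each lower bound below holds for some VR family, and each upper bound for all VR families of the given kind.

| Steps per process | Preserved | Lower bound | Upper bound |
|---|---|---|---|
| at most $c$, for fixed $c\ge3$ | reachable vectors | $\Omega(n^{1-\varepsilon})$, one family for each $\varepsilon>0$ (Theorem 1) | $O(n)$ [15] |
| at most $c$, for fixed $c\ge3$ | traces | not $o(n)$ (Theorem 2) | $O(n)$ [15] |
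| at most $1$ | either | $\Omega(\log n)$ (Theorem 3) | $O(\log n)$ (Theorem 3) |

Theorem 1 is the main result. It assumes no correspondence between the vertices, runs or instances of the two families. The shape of the reachable set, in a fixed dimension, is enough to force the communication. As in [15], the property to be checked is the same on both sides. Our load bounds do not cover reductions that rewrite it.

*Related Work.* Classical congestion bounds concern embeddings of one graph in another [1], or emulations that reproduce the individual operations of a network [17]. Neither is available here. To our knowledge, the linear bound that follows from [15] is the only previous bound on the load of VR-to-HR translations.

Restricting the activity of processes is an established route to decidability. Examples include context bounds [2], reversal bounds on series-parallel graphs [9] and phase bounds on trees [8]. Lemma 1 is a result of this kind, proved with the crossing sequences of Hennie [14].

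Theorem 2 combines crossing sequences with the monotone expanders of Bourgain and Yehudayoff [3], in the form given by Dujmović, Sidiropoulos and Wood [10]. The connection between such graphs and simulation lower bounds goes back to Galil, Kannan and Szemerédi [12]. Theorem 3 borrows the use of Sidon sets from monotone circuit complexity [13, 16], and the counting of vertices by port label from algorithms for bounded clique-width [11].

*Notation.* The set $\mathbb N$ contains $0$, and $[i,j]=\{i,\dots,j\}$. A set of vectors is *linear* if it consists of a base vector plus all $\mathbb N$-combinations of finitely many *periods*, all with entries in $\mathbb N$. It is *semilinear* if it is a finite union of linear sets. Asymptotic constants may depend on the grammars and process types.

## 2 Graphs

Graphs are finite and loop-free, with labeled vertices and labeled directed edges. A vertex may also carry one *port* label from a finite set. Each port label is reserved for one vertex label.

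The VR operations are:

- the single vertex $\bullet\pi$ with port $\pi$;
- the disjoint union $\oplus$;
- $\mathsf{add}_{\delta,\pi,\pi'}$, for $\pi\ne\pi'$, which adds a $\delta$-edge from every $\pi$-port to every $\pi'$-port;
- $\mathsf{relab}_f$, which renames or erases ports according to a partial function $f$.

In the HR algebra, each port label marks at most one vertex, called a *source*. The constants are single vertices and single edges, all of whose vertices are sources. The operations are injective relabeling and *composition*, which takes a disjoint union and fuses equally labeled sources.

A VR or HR *grammar* is a finite set of rules that rewrite nonterminals into terms. Its language consists of the values of the ground terms derived from its axioms. We use the following standard facts [7, 19, 20].

**Proposition 1.**

1. Every VR or HR grammar can be effectively put in a normal form, where each rule has one operation symbol and all graphs derived from a nonterminal have the same set of port labels.
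2. The vectors that count the vertices of each label, over the language of a grammar, form a semilinear set.
3. For every HR grammar there is a constant $t$ with the following property. Given a graph in its language and a vertex set $W$, one can delete at most $t$ vertices and split the rest into two parts with no edge between them, each containing at most $2|W|/3$ vertices of $W$.

Grammars are assumed to be in normal form.

## 3 Parameterized Systems

### 3.1 Behaviors

We use the model of [15], described with automata in place of one-token Petri nets. A *process type* has finitely many places, an initial place, and finitely many transitions between places, each observable or internal. Distinct types have disjoint places and transitions. A *system* is a graph without ports whose vertices are labeled by process types. An edge from $u$ to $v$ is labeled by a pair of observable transitions, one of $u$ and one of $v$.

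An *event* is either an edge, which involves both endpoints, or an internal transition of one vertex. A *run* is a finite sequence of events in which every vertex follows a path from its initial place. A *marking* gives the current place of each vertex. Reordering a run without changing the order of events at any vertex gives another run, with the same final marking.

A *family* $\mathcal F$ consists of a grammar that generates systems over finitely many process types, and a partial labeling of places by variables from a finite set. A vertex has the label of its current place. The *vector* of a marking gives, for each variable, the number of vertices with that label. The *trace* of a run is its sequence of vectors, starting with the initial one, with consecutive repetitions removed. We write $\mathrm{Reach}(\mathcal F)$ and $\mathrm{Traces}(\mathcal F)$ for the vectors and traces of all runs of all systems of $\mathcal F$.

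The *parametric reachability problem* asks whether some vector in $\mathrm{Reach}(\mathcal F)$ satisfies a given arithmetic formula. A formula can specify a single vector. Hence two families give the same answer for all formulas exactly when their reachable sets are equal.

### 3.2 Translations and Their Load

A family is *$c$-step* if no path from the initial place of a process type has more than $c$ transitions. The *load* of a run is the largest number of its events that involve the same vertex.

**Definition 1.** Let $\mathcal F$ be a $c$-step VR family, and $\mathcal F'$ an HR family over the same variables.

- $\mathcal F'$ is a *reachability translation* of $\mathcal F$ if $\mathrm{Reach}(\mathcal F')=\mathrm{Reach}(\mathcal F)$. Its *load* at $n$ is the least $k$ such that every vector reachable in a system of $\mathcal F$ with at most $n$ vertices is reached in $\mathcal F'$ by a run of load at most $k$.
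- *Trace translations* and their load are defined in the same way, with traces in place of vectors.

The process types of $\mathcal F'$ are unrestricted. The witnessing run may be chosen in any system of $\mathcal F'$, however large. A trace translation is also a reachability translation, of no greater load.

**Proposition 2 ([15]).** Every $c$-step VR family has a trace translation of load $O(n)$.

Indeed, the grammar built in [15] does not depend on the formula, and it preserves traces by Lemma 2 of that paper. The proof of that lemma simulates each event with $O(1)$ steps per vertex. A run of the original system has at most $cn$ events.

The next lemma is proved in the Appendix.

**Lemma 1.** Given an HR family and $k\ge1$, one can build a context-free word grammar whose Parikh image is the set of vectors reached by runs of load at most $k$. It has $2^{O(k)}$ rules, each with at most two nonterminals on the right.

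### 3.3 Queue Programs

We describe our hard families by programs. A *queue program* has finitely many control states, one of them initial, and finitely many FIFO queues over finite alphabets. The initial content of each queue is chosen from a regular language. An instruction goes from one control state to another, pushes or pops a specified symbol on a specified queue, and may *output* one variable.

Symbols and control states may be labeled by variables. An instruction with an output must lead to an unlabeled control state. The vector of a configuration counts the label of the control state, the labels of the queued symbols, and the outputs so far. Traces are defined as before.

**Lemma 2.** For every queue program, there is a 3-step VR family with the same traces. A computation of $m$ instructions, from queues of total length $\ell$, is reproduced by a system with $O(m+\ell+1)$ vertices.

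The construction, given in the Appendix, joins a path of control nodes to paths of queue cells by a complete bipartite graph.

## 4 Preserving Reachability

**Theorem 1.** For every $d\ge1$, there is a 3-step VR family with $2d+1$ variables, all of whose reachability translations have load $\Omega(n^{d/(d+1)})$.

Intuitively, the family moves $h_i$ tokens back and forth between variables $a_i$ and $b_i$, for $d$ very different amplitudes $h_i$, while a variable $z$ counts time. Its reachable vectors lie along thin curves, and a run of a translation cannot leave its curve. A part of the network that holds only half of the tokens of level $i$ cannot perform a full swing at that level alone. We show that this forces frequent communication with the other part.

The program has $d$ queues. Queue $i$ has the alphabet $\{a_i,b_i\}$, each symbol being labeled by the variable of the same name. It initially contains $a_i^{h_i}$, where $h_i$ is any positive multiple of $3$.

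The program repeats the following round. For $i=1,\dots,d$, it pops a symbol from queue $i$ and enters a control state labeled by that symbol. It then pushes the other symbol on queue $i$ and enters an unlabeled state. The last push of the round outputs $z$. Let $\mathcal F_d$ be the family given by Lemma 2.

After $s$ exchanges, queue $i$ contains $w_{h_i}(s)$ copies of $a_i$, where
$$w_h(s)=|(s\bmod 2h)-h|.$$
This function is 1-Lipschitz and has period $2h$. It has *peaks* of value $h$ and *troughs* of value $0$. At any time, each queue has undergone $z$ or $z+1$ exchanges. Thus every vector in $\mathrm{Reach}(\mathcal F_d)$ satisfies
$$h_i:=a_i+b_i\in\{3,6,9,\dots\}\quad\text{and}\quad|a_i-w_{h_i}(z)|\le1,\qquad i\in[1,d].\tag{1}$$
Conversely, for all such amplitudes and all $T$, a vector with $z=T$ is reachable in a system with $O(T+\sum_i h_i)$ vertices.

### 4.1 Proof of Theorem 1

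Fix a reachability translation $\mathcal F'$ of $\mathcal F_d$. Every vector along every run of $\mathcal F'$ satisfies (1). An event involves at most two vertices, so it changes $z$ and each $a_i+b_i$ by at most $2$. Since amplitudes are multiples of $3$, *they are constant along each run*.

We first show that a run cannot start far along its curve.

**Fact 1.** There is a constant $C$ such that every initial vector of $\mathcal F'$ with $h_1>C$ satisfies $z\le C\sum_i h_i$.

*Proof.* By Proposition 1, the initial vectors form a finite union of linear sets. Suppose one of these sets has a period whose only nonzero entry is $z=g$. Adding multiples of this period to any member of the set preserves $a_1$ and $h_1$. Some multiple brings $z$ within $g$ of a peak of $w_{h_1}$, and another within $g$ of a trough. By (1), $h_1-g-1\le a_1\le g+1$. Hence $h_1\le2g+2$ throughout this set.

In each of the other linear sets, every nonzero period increases $\sum_i h_i$, so $z=O(\sum_i h_i)$. ∎

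Let $q$ be a sufficiently large integer, and set
$$h_i=(24q)^i\quad(i\in[1,d+1]),\qquad T=h_{d+1}.$$
Some vector with amplitudes $h_1,\dots,h_d$ and $z=T$ is reachable in a system of $\mathcal F_d$ with $O(q^{d+1})$ vertices. Let $\rho$ be any run of $\mathcal F'$ that reaches it, and let $k$ be its load. Since $\sum_{i\le d}h_i\le T/(12q)$, Fact 1 shows that $\rho$ starts with $z\le T/10$.

Apply Proposition 1(3) to the $T$ vertices labeled $z$ at the end of $\rho$, and add the deleted vertices to the first part. This partitions the vertices into two *sides* $U$ and $U'$. Between the start and the end of $\rho$, the number of $z$-labeled vertices on each side grows by at least
$$T/3-t-T/10>T/8.\tag{2}$$

An event is *crossing* if it involves both sides. Each crossing event involves one of the deleted vertices, so there are at most $tk$ of them. In each maximal factor without crossing events, move the events of $U$ before those of $U'$. The result is still a run, so (1) still holds along it. We may therefore assume that $\rho$ consists of at most $3tk+2$ *blocks*, each either one crossing event or a sequence of events within one side.

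For a factor $J$ of $\rho$ and a side $Z$, let $\mathrm{osc}_J(Z)$ be the largest difference in the number of $x$-labeled vertices of $Z$ between two markings of $J$, over all variables $x$. The first and last markings of $J$ are included. This quantity is subadditive under concatenation of factors.

**Fact 2.** Let $i\in[0,d]$, and let $J$ consist of at most $q^i$ consecutive blocks. Then
$$\min\{\mathrm{osc}_J(U),\ \mathrm{osc}_J(U')\}\le h_{i+1}/8.$$

*Proof.* We use induction on $i$. In a single block, some side has oscillation at most $1$, which settles the case $i=0$.

Let $i\ge1$, and call a vertex a *holder* when its label is $a_i$ or $b_i$. There are always exactly $h_i$ holders. At the start of $J$, one side, say $U'$, contains at most $h_i/2$ of them. Since the total is constant, this number changes only in crossing events, and by at most one each time. Throughout $J$, the side $U'$ thus contains at most
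$$h_i/2+q^i\le 13h_i/24\tag{3}$$
holders.

Cut $J$ into at most $q$ factors of at most $q^{i-1}$ blocks. We claim that each such factor $J'$ satisfies $\mathrm{osc}_{J'}(U')\le3h_i$.

By induction, one side has oscillation at most $h_i/8$ in $J'$. If this side is $U'$, the claim holds. Otherwise it is $U$, and by (3) the global value of $a_i$ varies in $J'$ by at most
$$13h_i/24+h_i/8=2h_i/3.$$

Suppose $z$ takes two values in $J'$ that differ by at least $2h_i$. A peak and a trough of $w_{h_i}$ lie between them. Since $z$ changes by at most $2$ per event, it comes within $1$ of both. By (1), $a_i$ then takes a value at least $h_i-2$ and a value at most $2$. This is impossible, because $h_i\ge24$ implies $h_i-4>2h_i/3$.

Hence $z$ varies by less than $2h_i$ in $J'$. By (1) and the Lipschitz property, every variable varies globally by at most $2h_i+2$. Subtracting the contribution of $U$ gives
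$$\mathrm{osc}_{J'}(U')\le2h_i+2+h_i/8\le3h_i,$$
as claimed. Summing over the factors, $\mathrm{osc}_J(U')\le3qh_i=h_{i+1}/8$. ∎

By (2) and Fact 2 with $i=d$, the run $\rho$ has more than $q^d$ blocks. Thus $3tk+2>q^d$. For each large $n$, we can choose $q=\Theta(n^{1/(d+1)})$ so that the original system has at most $n$ vertices. Then $k=\Omega(n^{d/(d+1)})$. ∎

The proof applies to every HR family whose reachable set contains $\mathrm{Reach}(\mathcal F_d)$ and satisfies (1). The bound therefore also holds for over-approximations that retain this invariant.

## 5 Preserving Traces

For traces, the linear bound of Proposition 2 cannot be improved in order of growth.

**Theorem 2.** There is a 3-step VR family that has no trace translation of load $o(n)$.

The program has four initially empty queues of bits, and two control states that record the parity of the number of instructions executed. In either state, it may push or pop either bit on any queue. Each instruction outputs a variable of its own, and nothing else is labeled. Let $\mathcal F$ be the family given by Lemma 2.

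We identify the traces of $\mathcal F$ with the executable words of instructions, which we call *legal*. Exchanging two adjacent letters of a legal word violates the parity condition, and so makes it illegal.

The hard words come from expanders. A matching between two ordered sets is *monotone* if it preserves the order.

**Proposition 3 ([3]; Theorem 2 in [10]).** There is $\eta\in(0,1]$ such that, for infinitely many $\nu$, some bipartite graph with ordered sides $A,B$ of size $\nu$ is a union of three monotone matchings, and every $S\subseteq A$ with $|S|\le\nu/2$ has at least $(1+\eta)|S|$ neighbors.

### 5.1 Proof of Theorem 2

Add the monotone perfect matching to such a graph, allowing parallel edges. Call the result $G$, and its four matchings $M_1,\dots,M_4$.

**Fact 3.** At least $\frac\eta5\min\{|W|,2\nu-|W|\}$ edges leave any set $W$ of vertices of $G$.

*Proof.* Let $e$ be the number of these edges, $a=|W\cap A|$ and $b=|W\cap B|$. Complementing $W$ if necessary, assume $a\le\nu/2$. Expansion gives $e\ge(1+\eta)a-b$, and the perfect matching gives $e\ge b-a$. Hence $a\le2e/\eta$, and $|W|=2a+(b-a)\le5e/\eta$. ∎

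Let $G$ have $m$ edges, and let $N=2m$. For an assignment $\beta$ of bits to the edges, define a word $u_\beta$ of length $N$ as follows. First visit the vertices of $A$ in order, pushing $\beta(e)$ on queue $j$ for each incident edge $e\in M_j$. Then visit the vertices of $B$ in order, popping $\beta(e)$ in the same way. At each vertex, the edges are treated by increasing $j$.

By monotonicity, each pop removes the bit pushed for the same edge. Thus $u_\beta$ is legal. A word obtained by changing its bits is legal only if the two letters of each edge still carry the same bit.

Suppose $\mathcal F'$ is a trace translation of load $o(n)$. Then each $u_\beta$ is the trace of a run $\rho_\beta$ of $\mathcal F'$ of load at most $k=o(N)$. Exactly $N$ of its events are *visible*, each incrementing one variable. The others leave the vector unchanged.

Fix a derivation term for the system of $\rho_\beta$. Charge each event to a constant of the term that creates its edge or, for an internal event, its vertex. Each constant is charged at most $2k$ events. For large $N$, descending into the more heavily charged argument yields a subterm $\theta_\beta$ charged with between $N/3$ and $2N/3$ visible events.

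Call the events charged to $\theta_\beta$ *inner*, and the others *outer*. A *boundary* event is one that involves a source of $\theta_\beta$. There are at most $K=rk=o(N)$ boundary events, where $r$ is the number of source labels. They divide $\rho_\beta$ into at most $2K+1$ *pieces*: the boundary events themselves, and the possibly empty *gaps* around them.

**Fact 4.** The visible events of a piece are all inner or all outer.

*Proof.* Otherwise, some gap contains two consecutive visible events of different kinds. Within a gap, inner and outer events involve disjoint sets of vertices. In the factor that begins with the first visible event and ends with the second, move all events of the second kind to the front. This gives a run whose trace is $u_\beta$ with two adjacent letters exchanged, which is illegal. ∎

The *signature* of $\beta$ records:

- the nonterminal that derives $\theta_\beta$;
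- for each boundary event in order, whether it is inner or outer, and which sources take which transitions;
- for each piece, the number and kind of its visible events.

There are at most $2^{O(K+1)}\binom{N+2K}{2K}=2^{o(N)}$ signatures. A signature determines the set $I\subseteq[1,N]$ of positions of the inner visible events. An edge of $G$ is *split* if exactly one of its two letters has its position in $I$.

**Fact 5.** If $\beta$ and $\beta'$ have the same signature, they agree on all split edges.

*Proof.* Replace $\theta_{\beta'}$ by $\theta_\beta$ in the term chosen for $\beta'$. This gives a system of $\mathcal F'$. Piece by piece, execute the inner events of $\rho_\beta$ and the outer events of $\rho_{\beta'}$.

Each non-source vertex of $\theta_\beta$ behaves as in $\rho_\beta$, and each vertex outside $\theta_\beta$ behaves as in $\rho_{\beta'}$. Each source takes the transitions recorded in the common signature. We therefore obtain a run. Its trace agrees with $u_\beta$ on $I$, agrees with $u_{\beta'}$ elsewhere, and must be legal. ∎

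It remains to count the split edges. Each vertex of $G$ owns between one and four consecutive positions. Membership in $I$ changes at most $2K$ times, so at most $2K$ vertices own positions both inside and outside $I$. Call these vertices *mixed*.

Let $W$ be the set of vertices that own a position in $I$. Both $W$ and its complement have at least $N/12-2K$ vertices. Every edge that leaves $W$ and has no mixed endpoint is split. By Fact 3, for large $N$ the number of split edges is at least
$$\tfrac\eta5(N/12-2K)-8K\ge\eta N/61.$$
By Fact 5, at most $2^{m-\eta N/61}$ of the $2^m$ assignments share a signature. There are thus at least $2^{\eta N/61}$ signatures, a contradiction. ∎

## 6 Processes That Take One Step

The process type $\mathit{Once}$ of [15] has a single transition, from its initial place $\mathrm{on}$ to the place $\mathrm{off}$. For processes of this kind, the linear load can be reduced exponentially, and no further.

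**Theorem 3.**

1. Every 1-step VR family has a trace translation of load $O(\log n)$.
2. There is a 1-step VR family all of whose reachability translations have load $\Omega(\log n)$.

The translation does not route individual messages. It arranges the processes in pairs in advance, and checks in binary that the numbers of pairs are feasible.

### 6.1 Proof of the Upper Bound

Let $\mathcal F$ be a 1-step VR family. The edges used by a run form a matching. The traces of a system are therefore those of its spanning subsystems whose edges form a matching.

Such a subsystem is determined up to isomorphism by its *profile* $y$, which counts the vertices of each type and the edges of each label. We denote it by $D_y$. Let $Y$ be the set of profiles that arise in $\mathcal F$. Let $Y'\supseteq Y$ be the set of profiles of all systems whose edges form a matching and whose vertex counts are those of some system of $\mathcal F$. The set $Y'$ is semilinear, by Proposition 1(2).

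To certify that $y\in Y$, annotate each node of a derivation tree with a vector of natural numbers. This vector consists of a profile and, for each port $\pi$, a count $f_\pi$ of the $\pi$-ports not yet matched. We impose the following constraints.

- At $\bullet\pi$, the profile is that of this vertex, $f_\pi=1$, and the other port counts are zero.
- At $\oplus$, the vectors of the children are added.
- At a relabeling, the port counts are merged or discarded accordingly.
- At $\mathsf{add}_{\delta,\pi,\pi'}$, some $j\ge0$ is subtracted from both $f_\pi$ and $f_{\pi'}$, and added to the count of $\delta$-edges.

The profiles at the roots of annotated trees are exactly those in $Y$. From an annotation, we obtain a matching by pairing any $j$ unmatched $\pi$-ports with any $j$ unmatched $\pi'$-ports at each $\mathsf{add}$. From a matching, we obtain an annotation by charging each edge to one $\mathsf{add}$ that creates it. No entry exceeds the number $n$ of vertices.

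A system of the translation consists of four parts:

- a derivation tree of $\mathcal F$, with one auxiliary process per node;
- a copy of $D_y$, for some $y\in Y'$;
- a path of auxiliary processes, one for each connected component of $D_y$ and adjacent to the vertices of that component;
- an auxiliary root, adjacent to the top of the tree and to one end of the path.

The numbers of components of each kind range over a semilinear set, which is the Parikh image of a regular language. Hence an HR grammar generates such systems for all derivation trees and exactly the profiles $y\in Y'$.

The auxiliary processes form a rooted binary tree, and each sends a vector to its parent. Those of the derivation tree check the constraints above. Those of the path add up the profiles of the components. The root checks that the two profiles it receives are equal.

Each check is a fixed Presburger relation. It is therefore recognized by a finite automaton that reads the binary digits of all entries in parallel [5]. In one round, a process receives a column of digits from each child, guesses its own column, advances its automaton and sends that column to its parent. In an accepting state, it may instead receive an end marker from every child and pass the marker on. The root can finish only if $y\in Y$. If $y$ is the profile of a matching in the system given by the derivation tree, it can finish after $\lceil\log_2(n+1)\rceil$ rounds.

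When the root finishes, it sends a start signal along the path. Each vertex of $D_y$ has a new initial place, labeled like the old one, and moves to the old one on this signal. Auxiliary places are unlabeled.

Before the signal, the vector is an initial vector of $\mathcal F$, because $y\in Y'$. If the signal is sent, then $y\in Y$ and the trace is a trace of $D_y$, hence of $\mathcal F$. Conversely, every trace of an $n$-vertex system of $\mathcal F$ is produced with $O(\log n)$ rounds, each costing $O(1)$ events per process. ∎

### 6.2 Proof of the Lower Bound

We use an elementary encoding of counter machines, which may be folklore. Consider a machine whose instructions increment a counter, decrement a nonzero counter, test a counter for zero, or output a variable. Its counters are zero initially and must be zero on acceptance.

For each path from the initial to the accepting control state, build a system as follows. Start with one isolated unlabeled vertex. Each increment and decrement contributes a vertex of type $\mathit{Once}$, whose place $\mathrm{on}$ is labeled $x$. Each output contributes an isolated vertex labeled by that variable. Join each decrement to all earlier increments of the same counter since its last zero test.

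These systems form a 1-step VR family. The increments of a counter share a port label, each decrement is attached by an $\mathsf{add}$, and a zero test erases the label.

A vector with $x=0$ is reachable exactly when the $\mathit{Once}$ vertices have a perfect matching. For each counter, cut the instruction sequence at its zero tests. A perfect matching exists exactly when each resulting factor has equally many increments and decrements of that counter, and no prefix has more decrements than increments. This says that the path is an accepting computation. Thus the reachable vectors with $x=0$ are the output vectors of the accepting computations.

Choose a machine that guesses $m$ and produces the output vector $(m,m^2)$ in $O(m^2+1)$ steps, using two nested loops. Suppose a reachability translation of its family has load at most $k$ at $n$, where $k\ge1$. Take the grammar of Lemma 1, delete the rules that produce $x$ and then the useless nonterminals, and add a fresh start symbol. Its Parikh image lies on the parabola $\{(m,m^2):m\in\mathbb N\}$ and has $\Omega(\sqrt n)$ points. We show that it has no more points than the grammar has rules.

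For a nonterminal $X$, let $P(X)$ be the set of Parikh vectors of the words derived from $X$. Let $Q(X)$ be the set of Parikh vectors of the terminal contexts in which $X$ occurs. Then $P(X)+Q(X)$ lies on the parabola.

The sum of two points of the parabola determines them up to order. If $p\ne p'$ belonged to $P(X)$ and $s\ne s'$ to $Q(X)$, the identity
$$(p+s)+(p'+s')=(p+s')+(p'+s)$$
would contradict this. Hence $P(X)$ or $Q(X)$ is a singleton.

In any derivation tree, start at the root and move to a child $X$ with $|P(X)|>1$ as long as one exists. At the last node, the context vector and the vectors of all children are unique. The rule applied there thus determines the vector of the whole word. We obtain $2^{O(k)}=\Omega(\sqrt n)$, so $k=\Omega(\log n)$. ∎

The same encoding shows that some processes of a translation must be allowed to loop, as the routers of [15] do.

**Corollary 1.** Parametric reachability is undecidable for 1-step VR families and the formula $x=0$. It is decidable for Presburger formulas and HR families that are $c$-step for some $c$. Hence there is no computable reduction from the first problem to the second.

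*Proof.* The first problem encodes acceptance by counter machines [18]. In the second, every run has load at most $c$. The reachable set is then effectively semilinear, by Lemma 1 and Parikh's theorem [19]. ∎

## 7 Conclusions and Future Work

The concentration of traffic in the translation of [15] is essentially unavoidable when the property is left unchanged. With three steps per process, preserving the reachable counts can require load $n^{1-\varepsilon}$, and preserving traces can exclude every sublinear load. With one step per process, logarithmic load is sufficient and sometimes necessary.

Two questions remain open. We do not know the optimal load for 2-step families. Also, the number of variables in Theorem 1 grows as $\varepsilon$ decreases, and we do not know whether a single family can force linear load on all its reachability translations.

## Appendix

### Proof of Lemma 1

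An *open run* of a graph with sources is a sequence of events of load at most $k$ in which every non-source vertex follows a path from its initial place. Its *interface* lists, for each event that involves a source, which sources take which transitions. Each source occurs at most $k$ times, so there are $2^{O(k)}$ interfaces.

The word grammar has a nonterminal $(X,\sigma)$ for each nonterminal $X$ and interface $\sigma$. It generates, up to order, the final labels of the non-source vertices in the open runs with interface $\sigma$ of the graphs derived from $X$. Its rules are as follows.

- A constant has only sources. It gives a rule from $(X,\sigma)$ to the empty word, for each of its possible interfaces $\sigma$.
- A composition of $X_1$ and $X_2$ gives $(X,\sigma)\to(X_1,\sigma_1)(X_2,\sigma_2)$ whenever the interface $\sigma$ is an interleaving of $\sigma_1$ and $\sigma_2$. Every open run of the composition splits into open runs of the operands. Conversely, the operands share only sources, so every such interleaving extends to their open runs.
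- A relabeling of $X_1$ gives $(X,\sigma)\to u\,(X_1,\sigma_1)$ whenever every erased source follows a path from its initial place in $\sigma_1$. The word $u$ lists the labels of the final places of these sources. The interface $\sigma$ is obtained by erasing them, renaming the others and dropping empty entries.

Correctness follows by induction on derivations. The start symbols are the axioms paired with the empty interface. There are $2^{O(k)}$ rules. ∎

### Proof of Lemma 2

We first build a 6-step family. Each queue is a path of cells. A cell that stores the symbol $\sigma$ passes through the places
$$\mathsf{empty}\xrightarrow{1}\mathsf{open}\xrightarrow{2}\mathsf{new}_\sigma\xrightarrow{3}\mathsf{full}_\sigma\xrightarrow{4}\mathsf{front}_\sigma\xrightarrow{5}\mathsf{read}\xrightarrow{6}\mathsf{spent}.$$
The places indexed by $\sigma$ have the label of $\sigma$, and the others are unlabeled. Transition 3 of a cell synchronizes with transition 1 of the next cell. Transition 6 synchronizes with transition 4 of the next cell.

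For the initial content $\sigma_1\cdots\sigma_j$, the cells start in
$$\mathsf{read},\ \mathsf{full}_{\sigma_1},\dots,\mathsf{full}_{\sigma_j},\ \mathsf{open},\ \mathsf{empty},\dots,\mathsf{empty}.$$
Cells with different initial places use separate copies of the process type. Omitting indices, the path always has the form
$$\mathsf{spent}^*\,(\mathsf{read}+\mathsf{front})\,\mathsf{full}^*\,(\mathsf{open}+\mathsf{new})\,\mathsf{empty}^*.$$
Thus transition 2 appends a symbol to the stored word, and transition 5 removes its first symbol.

The control is another path. Its first node starts in the initial control state, and the others start in an unlabeled place. A control node takes at most three steps:

1. It receives the control state from its predecessor, and takes the label of that state.
2. It executes one instruction, jointly with transition 2 or 5 of a cell of the appropriate queue. It then has the output label if there is one, and otherwise the label of the new control state.
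3. It passes the control state to its successor, keeping only its output label.

Every control node is joined to every cell by all the edges needed in step 2. The sequence of types along each path ranges over a regular language. A VR grammar generates the paths, keeping one port label per type, and then adds these edges.

Step 2 executes one instruction of the program, with the same effect on the vector. All other events leave the vector unchanged. Hence every trace of the family is a trace of the program. Conversely, paths of length $m+\ell+2$ suffice for any computation of $m$ instructions.

To obtain a 3-step family, replace each vertex $v$ by six copies $v^1,\dots,v^6$. Each copy has unlabeled places $\mathsf{dormant}$ and $\mathsf{retired}$. For each original place $p$, it also has places $p^{\mathrm{in}}$ and $p^{\mathrm{out}}$, both labeled like $p$. Its transitions are
$$\mathsf{dormant}\to p^{\mathrm{in}},\qquad p^{\mathrm{out}}\to\mathsf{retired},$$
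together with $p_1^{\mathrm{in}}\to p_2^{\mathrm{out}}$ for each original transition $p_1\to p_2$.

The copy $v^1$ starts in $p_0^{\mathrm{in}}$, where $p_0$ is the initial place of $v$, and the others start dormant. The transition $p^{\mathrm{out}}\to\mathsf{retired}$ of $v^j$ synchronizes with $\mathsf{dormant}\to p^{\mathrm{in}}$ of $v^{j+1}$. Each original edge from $u$ to $v$ is reproduced from every $u^i$ to every $v^j$.

At any time, exactly one copy of $v$ holds its state, and handing it over leaves the vector unchanged. Since $v$ takes at most six steps, the traces are preserved. Finally, the family is VR: replace each port label by six, each single vertex by the fixed graph of its copies, and each $\mathsf{add}$ by 36 such operations, and apply relabelings to each copy separately. ∎
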